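\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title[$k$-means clustering of intersecting spheres]{On minimizers of the mean-squared error\\ in $k$-means clustering of intersecting spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $k$-means clustering of the surface measure on $k$ congruent spheres in $n$-dimensional Euclidean space. The number and positions of the spheres are arbitrary, and they may intersect. The question is whether minimizing the mean-squared error identifies the spheres as reliably as an oracle that assigns each point to the nearest true center. We show that it does, with the asymptotically exact constant: if $n\to\infty$ and the oracle's error tends to zero uniformly over the spheres, then $k$-means misclassifies at most $1+o(1)$ times as much as the oracle. The bound is uniform in $k$ and in the arrangement. Moreover, global minimality is not needed. It suffices that the mean-squared error cannot be lowered by relocating one of the $k$ means. By projection, such local minimizers are asymptotically Bayes optimal for equally weighted mixtures of solid balls in high dimensions, and of spherical Gaussians in every dimension.
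\end{abstract}
\maketitle

\section{Introduction}

Clustering by $k$-means serves two purposes. As a method of vector quantization, it approximates a random vector by one with $k$ outcomes, and the mean-squared error is the quantity of interest \cite{Lloyd,GL}. As a statistical method, it is expected to recover the constituents of a mixture, and what matters is the portion of the data that receives a wrong label. The objective function makes no reference to labels, so its success in the second task needs an explanation, even with unlimited data and unlimited computation.

Bodmann and George \cite{BG} isolated this issue in the example of two touching spheres. They showed that the minimizer for $2$-means separates the spheres in dimensions $n\ge3$, while for $n\le2$ one cluster takes over a part of the other sphere. They chose touching spheres as the hardest case in which perfect separation is possible. This suggests a general question: in high dimensions, does $k$-means separate the constituents as well as one could by using their true centers?

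Earlier results assume a lower bound on the smallest distance $\Delta$ between the centers. For disjoint unit balls, convex relaxations of $k$-means recover the constituents under conditions such as $\Delta>2\sqrt2(1+1/\sqrt n)$ or $\Delta>2+O(\sqrt{k/n})$ \cite{ABC,IMPV,LLLSW}; see also \cite{DK}. For Gaussians of unit variance, the constituents overlap, and one bounds the error in the centers \cite{MVW} or the labels \cite{Levrard}. Even, Giraud and Verzelen \cite{EGV} proved that, for large samples, the global minimizer misclassifies a fraction of at most $e^{-c\Delta^2}$ if $\Delta^2\ge C\log k$. The minimax rate $e^{-(1+o(1))\Delta^2/8}$ is attained by Lloyd's algorithm with a good initialization \cite{LZ}, by spectral clustering \cite{LZZ} and by a semidefinite relaxation \cite{CY}, provided that $\Delta$ dominates a power of $k$. These results identify at best the exponent of the error.

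The distance $\Delta$ can be a poor measure of the difficulty. For Gaussians on a planar square grid, a large constant $\Delta$ makes the Bayes error small, however large $k$ is. For Gaussians at the vertices of a regular simplex, one needs $\Delta^2$ to be about $4\log k$. If $\Delta^2=5\log k$, then the Bayes error for the simplex tends to zero, although the pairwise error probabilities of each constituent have a sum tending to infinity.

In this paper, we compare $k$-means directly with the nearest-center rule for the given arrangement. We allow any number of spheres in any position, so each may intersect exponentially many others. Our result shows that in high dimensions, the additional error caused by not knowing the centers is negligible compared with the error of the nearest-center rule, as soon as that rule does well on each sphere. The same follows for solid balls and for Gaussians, where the nearest-center rule is the Bayes classifier.

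The proof only uses that no single mean can be relocated with profit. This is the stopping condition of the local search studied by Kanungo et al.\ \cite{KMN}, who showed that it approximates the minimal mean-squared error within a constant factor. Such a factor need not say anything about labels, because splitting a sphere between two means lowers its mean-squared error only by a fraction of order $1/n$. On the other hand, minimality under small perturbations would not be enough, even for well-separated balls \cite{QZC}.

The paper is organized as follows. Section~\ref{sec:results} states the main theorem and derives its consequences. Section~\ref{sec:proofs} contains the proof. Its first two parts develop inequalities for convex functions on a sphere and for unions of spheres. The remaining parts show that most spheres keep a mean of their own, and then bound the mass they lose to other means.

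\section{Stable partitions for the mean-squared error}\label{sec:results}

We scale the spheres so that each coordinate has unit variance. For $y\in\R^n$, let $\sigma_y$ be the normalized surface measure on $\Sp_y=\{x:\|x-y\|^2=n\}$. Given distinct centers $c_1,\dots,c_k$ with $k\ge2$, we abbreviate $\Sp_i=\Sp_{c_i}$ and $\sigma_i=\sigma_{c_i}$, and consider
$$
\rho=\frac1k\sum_{i=1}^k\sigma_i\,.
$$
Let $V_1,\dots,V_k$ be the Voronoi cells of the centers. The errors of the nearest-center rule are
$$
\eps_i=1-\sigma_i(V_i)\,,\qquad \eps=\frac1k\sum_{i=1}^k\eps_i\,.
$$
Thus $\eps_i$ is the portion of $\Sp_i$ that is enclosed by other spheres.

\begin{definition}
A {\it codebook} is a set $Q=\{q_1,\dots,q_k\}$ of $k$ distinct points, with Voronoi cells $W_1,\dots,W_k$. Its {\it mean-squared error} and its {\it misclassification error} are
$$
\mathcal E(Q)=\int\min_j\|x-q_j\|^2\,d\rho(x)\,,\qquad
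\err(Q)=\min_\pi\frac1k\sum_{i=1}^k\bigl(1-\sigma_i(W_{\pi(i)})\bigr)\,,
$$
where $\pi$ ranges over all permutations.
\end{definition}

\begin{definition}
Let $0\le\theta<1$. A codebook $Q$ is {\it $\theta$-stable} if $\mathcal E(Q')\ge\mathcal E(Q)-\theta/k$ whenever $Q'$ is obtained by replacing one element of $Q$ with a point in the affine hull of $Q\cup\{c_1,\dots,c_k\}$. It is {\it stable} if it is $0$-stable.
\end{definition}

Every minimizer of the mean-squared error is stable. The tolerance $\theta$ accommodates approximate minimizers, such as those obtained from large samples \cite{Pollard}. Our main theorem is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For each $\delta>0$ there are $\zeta>0$ and $n_0$ such that for all $n\ge n_0$, all $k$ and all centers $c_1,\dots,c_k\in\R^n$, every $\theta$-stable codebook satisfies
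\begin{equation}\label{eq:main}
\err(Q)\le(1+\delta)\,\eps+C\,\frac{\#\{i:\eps_i>\zeta\}}{k}+\delta\theta\,.
\end{equation}
\end{theorem}

Some restriction on the dimension is necessary. Two touching circles have $\eps=0$, and the minimizer misclassifies an arc \cite{BG}. The constants given by our proof are very large, and we do not determine the smallest admissible dimension.

\begin{corollary}\label{cor:main}
For stable codebooks, the following hold.
\begin{enumerate}
\item[(a)] Along any sequence of arrangements with $n\to\infty$ and $\max_i\eps_i\to0$, we have $\err(Q)\le(1+o(1))\,\eps$.
\item[(b)] There are absolute constants $n_1$ and $C_1$ such that $\err(Q)\le C_1\eps$ for every arrangement in dimension $n\ge n_1$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a), the middle term of \eqref{eq:main} eventually vanishes for each fixed $\delta$. For (b), take $\delta=1$ and use $\#\{i:\eps_i>\zeta\}\le k\eps/\zeta$.
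\end{proof}

The definitions above also make sense when the surface measure is replaced by another distribution with mean zero and identity covariance. Spheres turn out to contain the two most common models.

\begin{theorem}\label{thm:other}
Theorem~\ref{thm:main} remains true for equally weighted mixtures of uniform distributions on balls of radius $\sqrt{m+2}$ in $\R^m$ with $m\ge n_0-2$. It also remains true for equally weighted mixtures of Gaussians $N(c_i,I_m)$, without any restriction on $m$. In both models $\eps$ is the Bayes error. In particular, for Gaussians and stable codebooks,
$$
\frac{\err(Q)}{\eps}\longrightarrow1\qquad\text{as }\max_i\eps_i\to0\,,
$$
uniformly in $m$, $k$ and the centers.
\end{theorem}
\begin{proof}
Both densities are non-increasing functions of the distance from the center, so the nearest-center rule is the Bayes classifier and $\err(Q)\ge\eps$.

Regard $\R^m$ as a subspace of $\R^n$, and place spheres of radius $\sqrt n$ at the given centers. For codebooks in $\R^m$, projecting $\rho$ onto $\R^m$ preserves $\err$ and each $\eps_i$, and lowers $\mathcal E$ by the constant $n-m$. Stability only involves replacements in $\R^m$, so it means the same for $\rho$ and for its projection. If $n=m+2$, the surface measure projects to the uniform distribution on the ball. This proves the first claim.

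If $n\to\infty$, the projection of $\rho$ converges to the Gaussian mixture weakly and in its second moment, hence in the quadratic Wasserstein distance. Therefore $\sqrt{\mathcal E}$, computed for the projection, converges uniformly over all codebooks. A $\theta$-stable codebook for the Gaussians is thus $(\theta+o(1))$-stable for the spheres. The probabilities of the Voronoi cells converge as well, and \eqref{eq:main} passes to the limit with $\zeta/2$ in place of $\zeta$.
\end{proof}

It remains to prove Theorem~\ref{thm:main}.

\section{Proof of the main result on stable partitions}\label{sec:proofs}

The letters $C$ and $c$ denote positive absolute constants whose values may change, and subscripts indicate dependence on parameters. The dimension is assumed to be large. We write $\Sp$ and $\sigma$ for the sphere and the measure centered at the origin, and $\E$ for expectation. For a unit vector $u$, the variable $\ip uz$ has variance one under $\sigma$. Its density is at most one and proportional to $(1-t^2/n)^{(n-3)/2}$, and
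\begin{equation}\label{eq:tail}
\sigma(\ip uz\ge t)\le e^{-t^2/2}\qquad(t\ge0)\,.
\end{equation}
We measure closeness to a point $y$ by its {\it score}
$$
s_y(x)=\tfrac12\bigl(n-\|x-y\|^2\bigr)\,.
$$
On $\Sp$ it agrees with the affine function $\ip yz-\|y\|^2/2$. A maximum of scores therefore agrees on each sphere with a convex function.

\subsection{Convex functions on the sphere}

For the Gaussian measure, the distribution of a convex function is governed by Ehrhard's inequality \cite{Ehrhard}. We need a substitute on the sphere. It rests on the drift of F\"ollmer \cite{Follmer}. Combining drifts driven by one Brownian motion is a method of Borell \cite{Borell} and Lehec \cite{Lehec}, and Eldan and Lee \cite{EL} perturbed this drift to study nearly convex functions.

For $A\subset\Sp$ of positive measure, let $[A]=\bigl(\log(1/\sigma(A))+8/n\bigr)^{1/2}$. It is important that $\lambda$ may be negative in the next lemma.

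\begin{lemma}\label{lem:interp}
Let $A,K\subset\Sp$ have positive measure, let $\lambda\in\R$ and $H\ge32(1+[A]^2+[K]^2)$. The set $E$ of points of $\Sp$ within distance $C|\lambda|(1+|\lambda|)H/\sqrt n$ of $(1-\lambda)A+\lambda K$ satisfies
$$
\log\frac1{\sigma(E)}\le\bigl(|1-\lambda|\,[A]+|\lambda|\,[K]\bigr)^2+\frac{C(1+|\lambda|)^2}{H}\,.
$$
\end{lemma}
\begin{proof}
Let $\gamma$ be the standard Gaussian measure, $\Pi(x)=\sqrt n\,x/\|x\|$, and
$$\tilde A=\{x:\|x\|\ge\sqrt n/2,\ \Pi(x)\in A\}\,.$$
By Chebyshev's inequality, $\gamma(\tilde A)\ge(1-4/n)\sigma(A)\ge e^{-[A]^2}$.

We use two facts about a Brownian motion $B$ in $\R^n$ \cite{Follmer,Lehec}. First, for any adapted drift $v$, the law of $B_1+\int_0^1v_t\,dt$ has entropy at most $\frac12\E\int_0^1\|v_t\|^2dt$ relative to $\gamma$. Second, if $h(t,x)=\mathbb P(x+B_{1-t}\in\tilde A)$, then the solution of
$$
dZ_t=dB_t+v_t\,dt\,,\qquad v_t=\nabla\log h(t,Z_t)\,,\qquad Z_0=0\,,
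$$
is Brownian motion conditioned on $Z_1\in\tilde A$. The drift is smooth for $t<1$, so pathwise uniqueness holds and the solution is strong.

By It\^o's formula,
$$
\int_0^t\ip{v}{dB}+\frac12\int_0^t\|v\|^2=\log\frac{h(t,Z_t)}{\gamma(\tilde A)}\le[A]^2\,.
$$
After localization, this gives $\frac12\E\int_0^1\|v\|^2\le[A]^2$. Since $\exp(-\frac12\int\ip v{dB}-\frac18\int\|v\|^2)$ is a supermartingale, it also gives $\E\exp(\frac18\int_0^1\|v\|^2)\le e^{[A]^2/2}$. Construct $Z'$ and $v'$ for $K$ with the same $B$. Outside an event of probability $\varsigma=2e^{-H/16}$, both $\int_0^1\|v\|^2$ and $\int_0^1\|v'\|^2$ are at most $H$, and then $\|Z_1-Z_1'\|^2\le4H$.

Let $Y=(1-\lambda)Z_1+\lambda Z_1'$. Its drift is $(1-\lambda)v+\lambda v'$, so its relative entropy is at most $\Xi=(|1-\lambda|[A]+|\lambda|[K])^2$. For $\|x\|\ge\sqrt n/2$ we have
$$\|\Pi(x+w)-\Pi(x)-D\Pi(x)w\|\le C\|w\|^2/\sqrt n\,,$$
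by Taylor's theorem if $\|w\|\le\|x\|/2$ and by the triangle inequality otherwise. Apply this at $x=Z_1$ with $w=Z_1'-Z_1$ and with $\lambda w$. It follows that $\Pi(Y)\in E$ with probability at least $1-\varsigma$. Monotonicity of relative entropy now yields
$$
(1-\varsigma)\log\frac1{\sigma(E)}\le\Xi+\varsigma\log\frac1\varsigma+(1-\varsigma)\log\frac1{1-\varsigma}\,.
$$
As $\Xi\le(1+|\lambda|)^2H$, the claim follows.
\end{proof}

The first consequence is that the upper tail of a convex function cannot be much shorter than its lower tail.

\begin{lemma}\label{lem:convex}
Let $N:\R^n\to\R$ be convex and $\kappa\sqrt n$-Lipschitz, and let $g>0$.
\begin{enumerate}
\item[(a)] For each $p\in(0,1/2]$ there is $\xi(p)>0$ such that $\sigma(N\ge m)\ge p$ and $\sigma(N>m+g)\le\xi(p)$ imply $\E(m-N)_+\le pg+C_p\kappa$.
\item[(b)] Suppose $\kappa=7$, $g\le7n$, and $\sigma(N\le-g)\ge e^{-\beta^2}$ with $1\le\beta\le c\sqrt g$. Then for $\tau\ge1$ and $p=\sigma(N\ge-\tau)$,
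$$
\sigma(|N|\le\tau)\le\frac{C\tau\beta}{g}\,p\log\frac ep\,.
$$
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $N\ge m$ on $A$ and $N\le m-y$ on $K$, and apply Lemma~\ref{lem:interp} with parameter $-\lambda<0$. Convexity gives $N((1+\lambda)x-\lambda x')\ge(1+\lambda)N(x)-\lambda N(x')$, so
\begin{equation}\label{eq:extra}
N\ge m+\lambda\bigl(y-C\kappa(1+\lambda)H\bigr)\quad\text{on }E\,.
\end{equation}

(a) Take $A=\{N\ge m\}$ and $K=\{N\le m-y\}$, where $y>0$ is such that $\sigma(K)>0$. Choose the smallest admissible $H$ and $\lambda=3/(p(1+[K]))$. Then $\sigma(E)$ has a positive lower bound depending only on $p$, which we call $2\xi(p)$. Thus $E$ meets $\{N\le m+g\}$, and \eqref{eq:extra} gives
$$
y\le\tfrac13\,pg\,(1+[K])+C_p\kappa(1+[K]^2)\,.
$$
This bounds every quantile of $(m-N)_+$. Integrating over the quantiles proves (a), because $\int_0^1(\log(1/w)+8/n)\,dw\le2$.

(b) We may assume $p>0$ and $\tau\beta\log(e/p)\le cg$, since the left side is at most $p$. Take $A=\{N\ge-\tau\}$, $K=\{N\le-g\}$ and $\lambda=4\tau/g$. If the constants $c$ are small, we can choose an admissible $H$ that is a small fixed multiple of $g$, and \eqref{eq:extra} gives $N\ge-\tau+\frac34\lambda g>\tau$ on $E$. Since $\lambda([A]+[K])\le C$ and $1/n\le7/g$,
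$$
\log\frac1{\sigma(N>\tau)}\le\bigl([A]+\lambda([A]+[K])\bigr)^2+\frac Cg\le\log\frac1p+\frac{C\tau\beta}g\log\frac ep\,.
$$
The claim follows from $\sigma(|N|\le\tau)=p-\sigma(N>\tau)$.
\end{proof}

We call an affine function {\it $\kappa$-remote} if it has the form $d(\ip uz-t)$ with $\|u\|=1$ and $0<d\le\kappa t$. The second consequence is that the largest of such functions has a bounded average lead, regardless of their number.

\begin{lemma}\label{lem:gap}
Let $\ell_1,\dots,\ell_r$ be $\kappa$-remote, and let $L\ge L'$ be the two largest entries in the list $0,0,\ell_1,\dots,\ell_r$.
\begin{enumerate}
\item[(a)] If $\sigma(L>0)\le1/2$, $\ell$ is $\kappa$-remote and $\tau\ge C$, then
$\E(\ell-L-\kappa\tau)_+\le e^{-c\tau}\,\E(\ell-L)_+$.
\item[(b)] In all cases, $\E(L-L')\le C\kappa\,\sigma(L>0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By scaling, let $\kappa=1$. After discarding the functions that are never positive on $\Sp$, all are $\sqrt n$-Lipschitz. We claim that for $m\ge0$ and $\tau\ge C$, the condition $\sigma(L\le m)\ge e^{-(m+\tau)/5}$ implies
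\begin{equation}\label{eq:hazard}
\sigma(\ell>m+\tau,\ L\le m)\le e^{-c\tau}\,\sigma(\ell>m+\tau/2\ge L)\,.
\end{equation}
Let $A$ be the set on the left, which we may assume has positive measure. Write $\ell=d(\ip uz-t)$ and $t'=t+(m+\tau)/d$. Then $t'^2\ge4(m+\tau)$, and $[A]^2\ge t'^2/2$ by \eqref{eq:tail}. The set $K=\{L\le m,\ \ip uz\ge-t'\}$ has measure at least $e^{-t'^2/20}-e^{-t'^2/2}$, so $[K]\le[A]/2$. On $K$ we have $\ell\ge m+\tau-2dt'\ge m+\tau-4[A]^2$.

Apply Lemma~\ref{lem:interp} with $H=64[A]^2$ and $\lambda=c'\tau/[A]^2$ for a small constant $c'$. On $E$ we get $L\le m+Cc'\tau$ and $\ell\ge m+\tau-Cc'\tau$, so $E$ lies in the set on the right of \eqref{eq:hazard}. Moreover,
$$\log(1/\sigma(E))\le(1-\lambda/2)^2[A]^2+C\le\log(1/\sigma(A))-c'\tau/2+C\,.$$
This proves \eqref{eq:hazard}. Integrating over $m\ge0$ gives (a).

For (b), let $\Gamma=\E(L-L')$ and fix a large constant $\tau$. We have
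$$\Gamma\le\tau\sigma(L>0)+\E(L-L'-\tau)_+\,.$$
If $\sigma(L>0)\le1/2$, apply (a) to each $\ell_j$ against the remaining functions and sum. This gives $\E(L-L'-\tau)_+\le e^{-c\tau}\Gamma$, and (b) follows.

It remains to prove $\Gamma\le C$ in general. Passing to a subfamily, we may assume that no subfamily has a larger value of $\Gamma$. Fix $m\ge0$, let $P_j$ be the set where $\ell_j$ is the only function exceeding $m$, and put $\alpha(m)=\sum_j\sigma(P_j)$. Then $\Gamma=\int_0^\infty\alpha(m)\,dm$. Let $J$ be a random subfamily that retains each index independently with probability $1/2$, and let $\alpha_J$ be the corresponding function.

Suppose $\alpha(m)\ge2e^{-m/5}$. The set where $\ell_l\le m$ for all $l\in J\setminus\{j\}$ contains the disjoint sets $P_j$ and $P_l$, $l\notin J$. By the symmetry between $J$ and its complement, with probability at least $1/4$ we have $j\in J$ and this set has measure at least $\alpha(m)/2$. In that event \eqref{eq:hazard} applies to $\ell_j$ against $J\setminus\{j\}$. Averaging over $J$ and summing over $j$ gives
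$$
\sigma(L>m+\tau,\ L'\le m)\le4e^{-c\tau}\,\E_J\,\alpha_J(m+\tau/2)\,.
$$
For the other values of $m$, the left side is at most $2e^{-m/5}$. Integration yields $\Gamma\le\tau+4e^{-c\tau}\Gamma+10$, so $\Gamma\le C$.
\end{proof}

We can now bound what one sphere loses when a point is removed from the codebook.

\begin{lemma}\label{lem:removal}
Let $q_1,\dots,q_k$ be distinct, and put $M=\max_js_{q_j}$,
$$w_j=\sigma(M=s_{q_j})\,,\qquad r_j=\E\bigl(M-\max_{l\ne j}s_{q_l}\bigr)\,.$$
Assume $\E(-M)_+\le\mu$, where $\mu\ge1$.
\begin{enumerate}
\item[(a)] If $q_1$ has the smallest norm, then $\sum_{j\ne1}r_j\le C\mu$.
\item[(b)] If $w_1\ge9/10$, then $\|q_1\|^2\le5\mu$ and $\sum_{j\ne1}r_j\le C\sqrt\mu\,(1-w_1)$.
\item[(c)] For $\eta,\alpha\in(0,1/3)$ there is $\xi>0$, depending only on $\eta$ and $\alpha$, such that $\max_jw_j\le1-\eta$ and $\sigma(M>\mu)\le\xi$ imply $\sum_jr_j\le\alpha\mu+C_{\eta,\alpha}\sqrt\mu$.
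\end{enumerate}
\end{lemma}
\begin{proof}
Let $M'$ be the second largest score and $d=\|q_1\|$. When applying Lemma~\ref{lem:gap}, we omit any function that vanishes identically on $\Sp$.

(a) Put $m=-d^2/4$. The functions $s_{q_j}-m$ are $4$-remote, so $F=\max(M,m)-\max(M',m)$ has $\E F\le C$. Where $q_1$ does not attain the maximum, we have $M'\ge s_{q_1}$, and hence
$$
M-M'\le F+\tfrac34d^2\,\mathbf 1_{\{M'<m\}}+(-d^2-s_{q_1})_+\,.
$$
If $M'<m$, then $d^2/4\le F+(-M)_+$. The last term has expectation at most $d\int_{d/2}^\infty e^{-t^2/2}dt\le2$. This proves (a).

(b) With probability at least $2/5$ we have $M=s_{q_1}\le-d^2/2$, so $d^2\le5\mu$. Write $s_{q_j}-s_{q_1}=D(\ip uz-t)$ with $D=\|q_j-q_1\|$. Then $t=D/2+\ip u{q_1}\ge D/2-d$. Also $t\ge2/5$, since $\sigma(\ip uz>t)\le1/10$. These differences are therefore $(2+5d)$-remote, and Lemma~\ref{lem:gap}(b) applies.

(c) The scores are $2$-remote, so $\E(M_+-M'_+)\le C$. Split the codebook into two groups, each of which attains the maximum with probability at least $\eta$. Let $N_1,N_2$ be their maximal scores and $Y=\min(N_1,0)-\min(N_2,0)$. Since $M'\ge\min(N_1,N_2)$,
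$$\sum_jr_j=\E(M-M')\le C+\E|Y|\,.$$

Let $N$ be $N_1$ or $N_2$. Markov's inequality gives $\sigma(N\ge-2\mu/\eta)\ge\eta/2$. The group thus contains a point of norm at most $C_\eta\sqrt{n+\mu}$, and points whose norm exceeds this by more than $2\sqrt n$ do not affect $N$ on $\Sp$. Hence Lemma~\ref{lem:convex}(a) applies with $\kappa=C_\eta\sqrt\mu$.

For $p<\eta/2$, choose $m$ with $\sigma(N\ge m)\ge p\ge\sigma(N>m)$. Then $m\ge-2\mu/\eta$. With $g=3\mu/\eta$ and $\xi=\xi(p)$, we obtain
$$
\E\,|\min(N,0)-\min(m,0)|\le\Theta:=5p\mu/\eta+C_{\eta,p}\sqrt\mu\,.
$$
Thus $\E|Y-y|\le2\Theta$ for some constant $y$. Each of the events $Y\ge0$ and $Y\le0$ has probability at least $\eta$, so $|y|\le2\Theta/\eta$. A small $p$ gives the claim.
\end{proof}

\subsection{Unions of spheres}

The next lemma adapts the argument by disjoint normal segments that Nazarov \cite{Nazarov} used to bound Gaussian perimeters.

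\begin{lemma}\label{lem:inflate}
If finitely many spherical caps are enlarged concentrically, each by a factor at most $\lambda$ in measure, then the measure of their union grows by a factor at most $\lambda$.
\end{lemma}
\begin{proof}
We may assume that the caps $D_l$ have distinct centers $p_l$ and that $0<\lambda\sigma(D_l)<1$. For $0\le t\le\log\lambda$, let $D_l(t)$ be the concentric cap of measure $e^t\sigma(D_l)$, with geodesic radius $\vartheta_l$. Let $f(t)$ be the measure of the union, and let $\phi_l$ be the fraction of $\partial D_l(t)$ that is not interior to another cap. The function $f$ is Lipschitz, and its upper right derivative is at most $\sum_l\phi_l\sigma(D_l(t))$.

The geodesics from $p_l$ to this exposed part of $\partial D_l(t)$ fill a sector of measure $\phi_l\sigma(D_l(t))$. By the triangle inequality, the index $l$ maximizes $\vartheta_l-\dist(z,p_l)$ at each point $z$ of this sector. Ties occur on a null set, so the sectors are essentially disjoint. Hence $f'\le f$ almost everywhere.
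\end{proof}

For $i\ne j$, consider the caps $D_{ij}(\tau)=\{x\in\Sp_i:s_{c_j}(x)\ge-\tau\}$. Up to a null set, $\Sp_i\setminus V_i=\bigcup_jD_{ij}(0)$.

\begin{lemma}\label{lem:caps}
Let $r=\|c_i-c_j\|$ and $0\le\tau\le n/1000$.
\begin{enumerate}
\item[(a)] If $r\le\sqrt n$, then $\eps_i\ge ce^{-Cr^2}$.
\item[(b)] If $1\le r\le1.998\sqrt n$, then $\sigma_i(D_{ij}(\tau))\le e^{C\tau}\sigma_i(D_{ij}(0))$.
\item[(c)] If $r>1.998\sqrt n$, then $\sigma_i(D_{ij}(\tau))\le15^{1-n}$, and for $0<\delta<1$,
$$\sigma_i(D_{ij}(\tau))\le\max\bigl\{e^\delta\sigma_i(D_{ij}(0)),\ (4\tau/\delta)^2\,15^{5-n}\bigr\}\,.$$
\item[(d)] If $r>3\sqrt n$, then $D_{ij}(\tau)$ is empty. A ball of radius $3\sqrt n$ contains at most $2\cdot4^n$ centers $c_l$ with $\eps_l\le1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
After a translation, $D_{ij}(\tau)=\{\ip uz\ge r/2-\tau/r\}$. The density $f$ of $\ip uz$ satisfies $|f'(t)|\le C|t|f(t)$ for $|t|\le0.9995\sqrt n$. Integrating over $[t,t+1/(1+t)]$ when $t\ge0$, we find
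$$f(t)\le C(1+t_+)\,\sigma(\ip uz\ge t)\qquad(t\le0.999\sqrt n)\,.$$
This bound on the logarithmic derivative of the tail gives (a) and (b).

For (c), let $F(h)=\sigma(\ip uz\ge(1-h)\sqrt n)$, which is proportional to $\int_0^h(t(2-t))^{(n-3)/2}dt$. A change of variables gives $F(\lambda h)\le\lambda^{(n-1)/2}F(h)$ for $\lambda\ge1$, and $F(h)\le(2h)^{(n-1)/2}$ for $0\le h\le1$. With $h_0=1-r/(2\sqrt n)$, the cap $D_{ij}(0)$ has measure $F(h_0)$. The cap $D_{ij}(\tau)$ has measure at most $F(h)$, where $h=h_0+\tau/n\le1/500$. This gives the first bound. If $\tau\le\delta h_0$, then $F(h)\le e^\delta F(h_0)$. Otherwise $h\le2\tau/\delta$, which gives the other term in the maximum.

The first claim in (d) is clear. The cones from $c_l$ over $\Sp_l\cap V_l$ have disjoint interiors. For the centers in question, they lie in a ball of radius $4\sqrt n$, and each has at least half the volume of a ball of radius $\sqrt n$.
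\end{proof}

Let $\nu=\sum_i\sigma_i$, and let $\nu^\circ=\sum_i\sigma_i|_{V_i}$ be the part that the nearest-center rule classifies correctly. On the support of $\nu^\circ$, all scores $s_{c_j}$ are non-positive. The next lemma limits how much of this part a single point can attract.

\begin{lemma}\label{lem:volume}
Let $y\in\R^n$ and $m\ge-n$.
\begin{enumerate}
\item[(a)] If $d=\|y-c_j\|>0$ and $a>0$, then
$$
\nu^\circ(s_y\ge m,\ s_y-s_{c_j}\ge a)\le C\exp\Bigl(-m-\frac18\Bigl(\frac ad-\frac d2-1\Bigr)_+^2\Bigr)\,.
$$
For $a\le1$, this is at most $Ce^{-m}\min\{1,(d/a)^8\}$.
\item[(b)] If $\Omega\subset\{m\le s_y\le m+1\}$, then
$$\nu^\circ(\Omega)\le Ce^{-m}\,\sigma_y\bigl\{z:\dist(z,\Omega)\le4(1+|m|)/\sqrt n\bigr\}\,.$$
The same bound holds for each $\sigma_i(\Omega)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a Borel set $\Omega$, move each point of $\Omega\cap\Sp_i\cap V_i$ towards $c_i$ by all distances up to $1/\sqrt n$. The resulting sets lie in the respective cells $V_i$ and in the closed $1/\sqrt n$-neighborhood $\Omega^+$ of $\Omega$. Since $1-(1-1/n)^n\ge1/2$, we obtain $\nu^\circ(\Omega)\le2\vol(\Omega^+)/\mathsf v$, where $\mathsf v$ is the volume of a ball of radius $\sqrt n$. The same argument applies to a single sphere.

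If $s_y\ge m$ on $\Omega$, then $\Omega^+$ lies in the ball about $y$ with squared radius $n-2m+4\le4n$, whose volume is at most $e^{2-m}\mathsf v$. In (a), we have $s_y-s_{c_j}=\ip{y-c_j}{x-y}+d^2/2$, so $\Omega^+$ also lies in a half-space at signed distance $a/d-d/2-1$ from $y$. Now apply \eqref{eq:tail} on each concentric sphere. In (b), radial projection onto $\Sp_y$ moves the points of $\Omega^+$ by at most $(2|m|+3)/\sqrt n$, so $\Omega^+$ lies in the cone over the stated set.
\end{proof}

Each function $\max(s_w,-100n)$, $w\in\R^n$, is $15\sqrt n$-Lipschitz. Thus, in passing from $\Omega$ to the set on the right of (b), scores truncated at $-100n$ change by at most $60(1+|m|)$. We apply (b) by cutting a set into layers with integer $m$.

\subsection{Consequences of stability}

We now fix a $\theta$-stable codebook and a sufficiently small $\delta>0$. The other parameters are chosen in the following order, each depending only on the preceding ones: a small $\eta\le\delta^5$, a large $\mu_0$, and finally a small $\zeta$ and a large $n_0$. We call $i$ {\it good} if $\eps_i\le\zeta$, and let $b$ be the number of indices that are not good.

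Let $w_{ij}=\sigma_i(W_j)$. Match each $j$ for which $\max_iw_{ij}>1/2$ with a maximizing $i$. This assignment is injective. Extend it to a bijection, and relabel so that $q_j$ is matched with $c_j$. Define
$$
u_j=1-w_{jj}\,,\qquad v_j=\sum_{i\ne j}w_{ij}\,,\qquad\chi_j=u_j+v_j+\theta\,,\qquad d_j=\|q_j-c_j\|\,.
$$
With $U=\sum_ju_j$, we have $k\err(Q)\le U$ and $X:=\sum_j\chi_j=2U+k\theta$. Our aim is the inequality
\begin{equation}\label{eq:aim}
U\le(1+C\delta)k\eps+C(b+\delta X)\,.
\end{equation}

We abbreviate
$$
s_j=s_{q_j}\,,\quad a_j=s_j-s_{c_j}\,,\quad M=\max_js_j\,,\quad N_j=\max_{l\ne j}s_l\,,\quad G_j=s_j-N_j\,.
$$
Then $\mathcal E(Q)=n-\frac2k\int M\,d\nu$, and $a_j=s_j$ on $\Sp_j$. Removing $q_j$ lowers $\int M\,d\sigma_i$ by $r_{ij}=\int(G_j)_+\,d\sigma_i$. The scale of the argument is set by the cheapest removal,
$$
\mu=\max\Bigl\{\mu_0,\ 1+\min_j\sum_ir_{ij}\Bigr\}\,.
$$

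\begin{lemma}\label{lem:stable}
\begin{enumerate}
\item[(a)] For $y$ in the affine hull of $Q\cup\{c_1,\dots,c_k\}$, we have $\int(s_y-M)_+\,d\nu\le\mu$. In particular, $\int(-M)_+\,d\sigma_i\le\mu$ for all $i$.
\item[(b)] Suppose $d_j>0$. Let $h=(q_j-c_j)/d_j$ and $J_i=\int_{W_j}\ip h{x-q_j}\,d\sigma_i$. Then, for any index set $I$,
$$
\Bigl(\sum_{i\in I}J_i\Bigr)^2\le2\mu\sum_{i\in I}w_{ij}\,,\qquad(1-u_j)d_j\le\sqrt{u_j}+\sqrt{\theta(1+v_j)}+\sum_{i\ne j}J_i\,.
$$
\item[(c)] If $u_j\le1/2$, then $d_j^2\le C\mu\chi_j$. Hence $\sum_j\min(1,d_j^2)\le C\mu X$.
\item[(d)] For $m\ge1$, we have $\nu^\circ(M\ge m)\le C\mu e^{-m}X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Replacing $q_j$ by $y$ increases $\int M\,d\nu$ by at least $\int(s_y-M)_+d\nu-\sum_ir_{ij}$. By stability, the increase is at most $\theta/2$. This gives (a), where the second claim uses $y=c_i$.

For (b), let $J=\sum_{i\in I}J_i$ and $w=\sum_{i\in I}w_{ij}$, and assume $w>0$. For $y=q_j+(J/w)h$,
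$$\sum_{i\in I}\int_{W_j}(s_y-s_j)\,d\sigma_i=\frac{J^2}{2w}\,,$$
so (a) gives the first inequality. If $I$ contains all indices, then replacing $q_j$ by $y$ gains at least $J^2/(2w)$, so $J^2\le\theta w\le\theta(1+v_j)$. Finally, the Cauchy--Schwarz inequality on the complement of $W_j$ gives $J_j\le-(1-u_j)d_j+\sqrt{u_j}$. This proves (b), and (c) follows.

On the support of $\nu^\circ$ we have $a_j\ge s_j$. Thus (d) follows from (c) and Lemma~\ref{lem:volume}(a) with $y=q_j$ and $a=1$.
\end{proof}

\subsection{Spheres that keep a mean of their own}

We say that $j$ is {\it held} if
$$u_j\le\eta\qquad\text{and}\qquad\sigma_j(G_j>\mu/4)\ge1/2\,.$$

\begin{lemma}\label{lem:held}
All but $C(b+\delta X)$ indices are held.
\end{lemma}
\begin{proof}
We distinguish two cases according to the size of $\mu$.

\medskip
\noindent{\it Case I: $\mu>\mu_0$.} Here $\sum_ir_{ij}\ge\mu-1$ for every $j$. Say that $j$ dominates $i$ if $w_{ij}\ge1-\eta$. At most $X/\eta$ spheres are undominated. Take $\xi$ from Lemma~\ref{lem:removal}(c) with $\alpha=\delta\eta$, and call an undominated sphere irregular if $\sigma_i(M>\mu)>\xi$. If $\zeta\le\xi/2$, then Lemma~\ref{lem:stable}(d) bounds the number of irregular spheres by $b+C\mu e^{-\mu}X/\xi\le b+\delta X$.

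Call a pair $(i,j)$ principal if $j$ dominates $i$, or if $i$ is irregular and $q_j$ is one chosen point of $Q$ nearest to $c_i$. Apply parts (b), (c) and (a) of Lemma~\ref{lem:removal} to the dominated spheres, the undominated regular ones and the irregular ones, respectively. For large $\mu_0$, the sum of $r_{ij}$ over the non-principal pairs is at most
$$
C\sqrt\mu\,X+\bigl(\delta\eta\mu+C_{\eta,\delta}\sqrt\mu\bigr)X/\eta+C\mu(b+\delta X)\le C\mu(b+\delta X)\,.
$$
Consequently, all but $C(b+\delta X)$ indices $j$ receive at most $\mu/4$ from non-principal pairs and form no principal pair with an irregular sphere. Each such $j$ receives at least $\mu/2$ from the spheres it dominates, so it dominates at least one. There are only $k$ spheres, so all but another $C(b+\delta X)$ of these indices dominate exactly one. By our matching, they satisfy $u_j\le\eta$ and $r_{jj}\ge\mu/2$.

Suppose such an index has $\sigma_j(G_j\le\mu/4)\ge1/2$. Since $d_j^2\le5\mu$, another point of $Q$ is then within $C\sqrt{n+\mu}$ of $c_j$. Thus $-G_j$ agrees on $\Sp_j$ with a convex $C\sqrt{\mu n}$-Lipschitz function. For $\eta\le\xi(1/2)$, Lemma~\ref{lem:convex}(a) with $-m=g=\mu/4$ gives $r_{jj}\le3\mu/8+C\sqrt\mu<\mu/2$. This contradiction shows that $j$ is held.

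\medskip
\noindent{\it Case II: $\mu=\mu_0$.} Let $T=4\mu_0/\eta$. Choose $\tau$ large in terms of the preceding parameters, before choosing $\zeta$ and $n_0$. Call $q_j$ far from $c_i$ if their distance is at least $2\sqrt\tau$, and near otherwise. By Lemma~\ref{lem:caps}(a), we may assume that good centers are more than $4\sqrt\tau$ apart. For good $i$, let
$$
\Omega_i=\{x\in\Sp_i\cap V_i:\ s_{c_l}(x)\le-\tau\text{ for all good }l\ne i\}\,.
$$
Lemmas~\ref{lem:inflate} and~\ref{lem:caps} give $1-\sigma_i(\Omega_i)\le\zeta+e^{C\tau}\zeta+2\cdot4^n\,15^{1-n}\le\eta/4$.

We show that far points rarely compete on $\Omega_i$. Put $y_{ij}=\sigma_i(\Omega_i\cap\{s_j\ge-T\})$ if $i$ is good and $q_j$ is far from $c_i$, and $y_{ij}=0$ otherwise. Fix $j$ and look at the sphere $\Sp_{q_j}$. Taking $q_j$ as the origin, the functions $s_{c_l}+\tau$ for the good centers far from $q_j$ are $4$-remote. Let $L\ge L'$ be as in Lemma~\ref{lem:gap} for this family.

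If $i$ belongs to the family, then on $\Omega_i$ we have $s_{c_i}+\tau=\tau$, and the other functions are non-positive. Apply Lemma~\ref{lem:volume}(b) with $y=q_j$ to the union of these sets $\Omega_i$. A layer with $60(1+|m|)\le\tau/4$ is carried into $\{L-L'\ge\tau/2\}$, which has measure at most $C/\tau$ by Lemma~\ref{lem:gap}(b). The remaining layers that meet $\{s_j\ge-T\}$ have $m\ge c\tau$ and contribute at most $Ce^{-c\tau}$. Hence
$$\sum_iy_{ij}\le Ce^T/\tau\,.$$
If $j$ is good and $d_j<1$, then $y_{jj}=0$, and $a_j\ge\tau-T\ge1$ on the sets in question. In this case, Lemma~\ref{lem:volume}(a) also gives $\sum_iy_{ij}\le Ce^Td_j^8$. Since $\min(1/\tau,d^8)\le\tau^{-3/4}d^2$, Lemma~\ref{lem:stable}(c) yields
$$
\sum_{i,j}y_{ij}\le Ce^T\tau^{-3/4}(b+\mu_0X)\le\tfrac14\eta\,(b+\delta X)\,.
$$

Call $i$ clean if it is good and $\sum_jy_{ij}\le\eta/4$. The number $b'$ of other indices is at most $2b+\delta X$. By Lemma~\ref{lem:stable}(a), $\sigma_i(M\le-T/2)\le\eta/2$. So for clean $i$, with $\sigma_i$-probability at least $1-\eta$, we have $M>-T/2$ while all far points score below $-T$. In particular, each clean center has a near point, and no point is near two clean centers. Therefore at most $b'$ clean centers have more than one near point.

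If $q_j$ is the only point near a clean center $c_i$, then $\sigma_i(G_j>T/2)\ge1-\eta$. Thus either $j=i$ and $i$ is held, or $j$ is matched with another sphere that it dominates. That sphere is not clean, so the second alternative occurs at most $b'$ times. Altogether, at most $3b'$ indices are not held.
\end{proof}

The displacements $d_j$ need not be bounded, but we next show that they are mostly small compared with $\sqrt\mu$. Fix an absolute constant $c_0\le1/100$, small enough for the proof of Lemma~\ref{lem:leak}. We call $j$ {\it anchored} if it is good and held, and $d_j^2\le c_0\mu$.

\begin{lemma}\label{lem:anchored}
All but $C(b+\delta X)$ indices are anchored.
\end{lemma}
\begin{proof}
Let $t=\delta^2\sqrt\mu$, and let $I$ be the set of held indices with $d_i\le t$. A held index outside $I$ has $\chi_i\ge c\delta^4$ by Lemma~\ref{lem:stable}(c), so $u_i\le\eta\le C\delta\chi_i$. With Lemma~\ref{lem:held}, we get
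\begin{equation}\label{eq:outside}
\sum_{i\notin I}u_i\le C(b+\delta X)\,.
\end{equation}

Let $i\in I$ and take $c_i$ as the origin. For $y\ne q_i$, the function $\ell_y=s_y-s_i-d_i^2$ is $4$-remote, because $D/2-d_i+d_i^2/D\ge D/4$ for $D=\|y-q_i\|$. The function $L=\max(0,\max_{l\ne i}\ell_{q_l})$ satisfies $\sigma_i(L>0)\le\eta$ and
$$\ell_y-L\le s_y-M\le\ell_y-L+d_i^2\,.$$
Lemma~\ref{lem:gap}(a) therefore gives $\int(s_y-M-2t^2)_+\,d\sigma_i\le e^{-ct^2}\int(s_y-M)_+\,d\sigma_i$. This is also true for $y=q_i$.

Now take $y=q_j+th$, with $h$ as in Lemma~\ref{lem:stable}(b). On $W_j$ we have $s_y-M=t\ip h{x-q_j}-t^2/2$. Summing over $i\in I\setminus\{j\}$ and using Lemma~\ref{lem:stable}(a),
$$
\sum_{i\in I\setminus\{j\}}J_i\le3tv_j+\mu e^{-ct^2}/t\le3tv_j+1\,.
$$
Let $v_j'$ be the sum of $w_{ij}$ over $i\notin I\cup\{j\}$. For held $j$, Lemma~\ref{lem:stable}(b) gives
$$
d_j/2\le2+\sqrt{1+v_j}+3\delta^2\sqrt\mu\,v_j+\sqrt{2\mu v_j'}\,.
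$$
If $v_j\le1/\delta$ and $v_j'\le c_0/100$, then $d_j^2\le c_0\mu$, since $\delta$ is small and $\mu_0$ is large. The first condition fails at most $\delta X$ times. By \eqref{eq:outside}, the second fails at most $C(b+\delta X)$ times.
\end{proof}

\subsection{The mass lost to other means}

Suppose first that $\mu>25n$. If $j$ is anchored, then some point of $\Sp_j$ has distance more than $0.7\sqrt\mu$ from all $q_l$, $l\ne j$. Hence every point of $\Sp_j$ has distance more than $0.3\sqrt\mu$ from these, and less than $0.3\sqrt\mu$ from $q_j$. Thus $u_j=0$, and \eqref{eq:aim} follows from Lemma~\ref{lem:anchored}.

From now on, let $\mu\le25n$. The displacement of $q_j$ may cause $\Sp_j$ to lose mass, and it may cause $q_j$ to take mass from other spheres. Both effects are small.

\begin{lemma}\label{lem:leak}
If $j$ is anchored, then
\begin{align}
\sigma_j(a_j<-\delta,\ G_j\le0,\ M\le2\log\mu)&\le\delta\chi_j\,,\label{eq:lose}\\
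\nu^\circ(a_j>\delta,\ -1\le N_j\le s_j)&\le\delta\chi_j\,.\label{eq:take}
\end{align}
\end{lemma}
\begin{proof}
We omit the index from $u_j$, $d_j$ and $\chi_j$. Both sets are empty if $d=0$. If $\chi\le\mu^{-2}$, then $d^2\le C\mu\chi\le C\sqrt\chi$. By \eqref{eq:tail} and Lemma~\ref{lem:volume}(a), both left sides are then at most $C(d/\delta)^8\le C\chi^2/\delta^8\le\delta\chi$. So assume $\chi>\mu^{-2}$.

We have $d^2\le n$. On the spheres $\Sp_j$ and $\Sp_{q_j}$, a point with $\|q_l-q_j\|>7\sqrt n$ satisfies $s_l-s_j<-10n$. Thus for $g\le\mu/4$, the function $\max(-G_j,-g)$ agrees on both spheres with a convex $7\sqrt n$-Lipschitz function, and we may use Lemma~\ref{lem:convex}(b).

On $\Sp_j$, take $g=\mu/4$ and $\beta=1$. Let $w\in(0,1]$ with $w\ge u$, and put $\omega=\sigma_j(|G_j|\le\tau)$. Then $p\le w+\omega$, so $p\log(e/p)\le(w+\omega)\log(e/w)$. Absorbing $\omega$ on the left, we get
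\begin{equation}\label{eq:layer}
\sigma_j(|G_j|\le\tau)\le\frac{C\tau}\mu\,w\log\frac ew\qquad\text{if }\tau\ge1\text{ and }\tau\log\frac ew\le c\mu\,.
\end{equation}

In \eqref{eq:lose}, the left side is at most $u$, so we may assume $u>\delta\chi>\delta\mu^{-2}$. Then $d^2\le C\mu u/\delta$. By \eqref{eq:tail}, $a_j\ge-d^2-2\log(1/u)$ outside a set of measure $u^2\le\eta\chi$. On the rest of the set in \eqref{eq:lose},
$$|G_j|=M-a_j\le\tau:=C(\log\mu+\mu u/\delta)\,.$$
The quantity $\tau\log(e/u)/\mu$ is at most $C\bigl(\log^2\mu/\mu+\eta\log(e/\eta)/\delta\bigr)$, which we can make as small as we wish. Hence \eqref{eq:layer} with $w=u$ proves \eqref{eq:lose}.

For \eqref{eq:take}, we consider two ranges of $d$.

\medskip
\noindent{\it Case I: $d\le(\log\mu)^{1/3}$.} By Lemma~\ref{lem:volume}(a), the part with $a_j>\frac12\log\mu$ has measure at most $C\exp(-c(\log\mu)^{4/3})\le\mu^{-3}\le\chi/\mu$. On the remaining part,
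$$-1\le N_j\le s_j\le a_j\le\tfrac12\log\mu\,,\qquad-1-\tfrac12\log\mu\le s_{c_j}\le0\,.$$
Apply Lemma~\ref{lem:volume}(b) with $y=c_j$, and then \eqref{eq:layer} with $w=\max(u,\mu^{-2})\le\chi$. The measure of this part is at most
$$
C\sqrt\mu\;\sigma_j(|G_j|\le C\log\mu)\le C\chi\,\frac{\log^2\mu}{\sqrt\mu}\,.
$$
For large $\mu_0$, this proves \eqref{eq:take}.

\medskip
\noindent{\it Case II: $d>(\log\mu)^{1/3}$.} By Chebyshev's inequality, the set $\{G_j>\mu/4,\ |s_j|\le3d^2\}$ has $\sigma_j$-measure at least $1/4$. On it, $N_j\le3d^2-\mu/4$. Apply Lemma~\ref{lem:volume}(b) to $\sigma_j$ with $y=q_j$. The scores change by at most $Cd^2\le Cc_0\mu$, and $G_j=-N_j$ on $\Sp_{q_j}$. For small $c_0$, we obtain
$$\sigma_{q_j}(G_j\ge\mu/8)\ge e^{-Cd^2}\,.$$
Again for small $c_0$, Lemma~\ref{lem:convex}(b) applies on $\Sp_{q_j}$ with $g=\mu/8$ and $\beta=Cd$. It gives $\sigma_{q_j}(|G_j|\le\tau)\le C\tau d/\mu$ for $\tau\ge1$.

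On the layer $m\le s_j\le m+1$ of the set in \eqref{eq:take}, we have $|N_j|\le|m|+1$. By Lemma~\ref{lem:volume}(b), the left side of \eqref{eq:take} is therefore at most
$$
C\sum_{m\ge-1}e^{-m}\,\frac{(1+|m|)\,d}{\mu}\le\frac{Cd}\mu\le\frac{C\chi}d\le\delta\chi\,.
$$
Here we used $d^2\le C\mu\chi$. The truncation of the scores only matters when $m\ge cn$, and for those layers the trivial bound $Ce^{-m}$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first establish \eqref{eq:aim} in the remaining case $\mu\le25n$. We have
$$
U\le k\eps+\sum_{i\ne j}\sigma_i(V_i\cap W_j)\,.
$$
We divide the points $x\in\Sp_i\cap V_i\cap W_j$, $i\ne j$, into classes, and bound the total measure of each.

The points for which $i$ is not anchored contribute at most $C(b+\delta X)$, by Lemma~\ref{lem:anchored}. Those with $M>2\log\mu$ contribute at most $CX/\mu\le\delta X$, by Lemma~\ref{lem:stable}(d). Among the others, those with $a_i<-\delta$ contribute at most $\delta X$, by \eqref{eq:lose}.

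All remaining points have $s_i=a_i\ge-\delta$, and so $-1\le N_j\le s_j$. By Lemma~\ref{lem:volume}(b), $\nu^\circ(s_j\ge-1)\le C$. Thus the points for which $j$ is not anchored contribute at most $C(b+\delta X)$. Those with anchored $j$ and $a_j>\delta$ contribute at most $\delta X$, by \eqref{eq:take}.

We are left with points for which $i$ and $j$ are anchored, $a_i\ge-\delta$ and $a_j\le\delta$. At these points,
$$s_{c_j}=s_j-a_j\ge a_i-a_j\ge-2\delta\,.$$
In particular $\|x-c_j\|\le2\sqrt n$, so we also have $a_j-a_i\le2\sqrt n(d_i+d_j)$. Thus $x\in D_{ij}(\tau_{ij})$, where
$$
\tau_{ij}=\min\{2\delta,\ 2\sqrt n(d_i+d_j)\}\,,\qquad\tau_{ij}^2\le Cn^2(\chi_i+\chi_j)\,.
$$
Good centers are at distance at least one from each other. By Lemma~\ref{lem:caps}, each of these caps therefore has measure at most $e^{C\delta}\sigma_i(D_{ij}(0))$, or at most $(4\tau_{ij}/\delta)^215^{5-n}$.

For fixed $i$, the caps $D_{ij}(0)$ meet $V_i$ in a null set. So by Lemma~\ref{lem:inflate}, the caps of the first kind cover a part of $V_i$ of measure at most $(e^{C\delta}-1)\eps_i\le C\delta\eps_i$. By Lemma~\ref{lem:caps}(d), the caps of the second kind have total measure, over all pairs, at most
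$$C\delta^{-2}n^2\,(4/15)^n\,X\le\delta X$$
if $n_0$ is large. This proves \eqref{eq:aim}.

Finally, $X=2U+k\theta$. For small $\delta$ we can absorb the term $C\delta U$ on the left of \eqref{eq:aim}, which gives
$$
k\err(Q)\le U\le(1+C\delta)k\eps+Cb+C\delta k\theta\,.
$$
Replacing $\delta$ by $\delta/C$ yields \eqref{eq:main}.
\end{proof}

\end{document}
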